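# GALERKIN PROPER ORTHOGONAL DECOMPOSITION ON UNIFORM GRIDS: SHARP SNAPSHOT THRESHOLDS FOR SYMMETRIC ELLIPTIC SYSTEMS WITH A REACTION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper orthogonal decomposition (POD) builds a Galerkin space of dimension $\ell$ from $n>\ell$ snapshots. We determine how large $n$ has to be for linear, symmetric, coercive elliptic problems with one parameter in the zero-order term. The snapshots are exact and lie on a uniform grid, and the POD uses trapezoidal weights and the inner product of the energy space. As $\ell\to\infty$, the answer is the same for every fixed problem whose solutions span an infinite-dimensional space. The computed sum of the neglected eigenvalues is asymptotically exact if and only if $n/\ell^{3/2}\to\infty$. For the basis itself the threshold is $\ell^2/\log\ell$. Given $0<\tau<1$, the mean square Galerkin error is asymptotically optimal if $n\ge(1+\tau)\ell^2/\log\ell$, and it exceeds the optimum by a factor of at least $\ell^\tau$ if $n\le(1-\tau)\ell^2/\log\ell$.

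**Keywords:** proper orthogonal decomposition, elliptic equations, lower bounds, Runge phenomenon.

**Mathematics Subject Classification:** 65N15, 65N30, 41A25, 42C05.

## 1. Introduction

Proper orthogonal decomposition reduces a parameter dependent equation by projecting it onto the dominant modes of a family of its solutions. If the solutions are known for all parameters, the mean square projection error of rank $\ell$ equals the sum $\Lambda_\ell^\infty$ of the neglected eigenvalues, and no space of dimension $\ell$ does better. With $n$ snapshots one obtains instead a computed sum $\Lambda^n_\ell$ and a Galerkin model whose mean square error over the parameter interval is some $\mathcal E^n_\ell\ge\Lambda^\infty_\ell$. For elliptic problems with a reaction parameter, Kahlbacher and Volkwein [12, Theorems 4.4 and 4.5] bound a quadrature of this error by a multiple of $\Lambda_\ell^n+\Delta\mu^2$ or of $\Lambda_\ell^\infty+\Delta\mu^2$, where $\Delta\mu$ is the width of the snapshot grid.

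Here we determine how far these estimates can be improved for uniform grids and the trapezoidal weights of [12]. We consider the linear problem of that paper and assume that its solutions span an infinite-dimensional space. As $\ell\to\infty$, uniformly in $n>\ell$, we prove

$$\frac{\Lambda^n_\ell}{\Lambda^\infty_\ell}=(1+o(1))\prod_{i=1}^{\ell}\Big(1-\frac{i^2}{n^2}\Big)^{1+o(1)}$$

and

$$\max\Big\{1,\frac{B^{1-o(1)}}{\ell}\Big\}\le\frac{\mathcal E^n_\ell}{\Lambda^\infty_\ell}\le1+o(1)+\frac{B^{1+o(1)}}{\ell},\qquad B=\prod_{i=1}^{\ell}\Big(1+\frac in\Big)^2. \tag{1}$$

For $\ell/n\to0$ we have $\log B\sim\ell^2/n$. Thus, above $n=\ell^2/\log\ell$ the grid term can be dropped and the constant tends to one. Below this threshold no constant suffices. The lower bound holds for every admissible problem, with fixed operator and right-hand side. Between $\ell^{3/2}$ and $\ell^2/\log\ell$ snapshots, the computed sum is asymptotically correct, but the computed basis does not deliver the accuracy that this sum suggests.

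We now comment on related work. The convergence of discrete to continuous POD at fixed rank is studied in [14], and exponential convergence of one-parameter snapshot spaces goes back to [15]. Higher powers of the grid width are obtained for parabolic problems in [9]. The closest recent work is that of Hannukainen and Toresen [10]. They bound one-parameter POD errors through polynomial approximation, using either a Lebesgue constant or a Marcinkiewicz–Zygmund condition on the grid. These results are upper bounds. We know of no earlier matching lower bound for $\mathcal E^n_\ell/\Lambda^\infty_\ell$.

Controlling all polynomials of degree $\ell$ by their values on a uniform grid requires $n$ of order $\ell^2$; see [6, 17, 18]. The growth of discrete orthogonal polynomials near the endpoints is analysed in [1, 2]. We connect POD to this phenomenon by comparing its pointwise error with an average of squares of orthonormal rational functions. This step builds on volume sampling [4, 7] and on a domination theorem from [5]. The logarithm is gained because a single orthonormal function carries little mass near the endpoints.

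Section 2 introduces the elliptic problem. Section 3 describes the POD scheme and represents its error. The rational functions are estimated in Section 4, the main theorems are proved in Section 5, and Section 6 contains examples.

## 2. The parameter dependent elliptic system

Let $V$ and $H$ be real separable Hilbert spaces, with $V$ densely and compactly embedded in $H$ and $\|\varphi\|_H\le c_V\|\varphi\|_V$. Let $f\in V'$ and $\mathcal I=[\mu_a,\mu_b]$ with $L=\mu_b-\mu_a>0$. For $\mu\in\mathcal I$ the solution $u(\mu)\in V$ is defined by

$$a(u,\varphi;\mu):=\langle u,\varphi\rangle_V+\mu\langle u,\varphi\rangle_H=\langle f,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in V. \tag{2}$$

Throughout we assume:

- **(A1)** $1+c_V^2\min\{0,\mu_a\}>0$.
- **(A2)** The solutions $u(\mu)$, $\mu\in\mathcal I$, span an infinite-dimensional space.

Condition (A1) gives uniform coercivity. Condition (A2) only excludes the case in which a POD basis of finite rank is exact.

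Define the compact, self-adjoint, positive operator $\mathcal A$ on $V$ by $\langle\mathcal A\varphi,\psi\rangle_V=\langle\varphi,\psi\rangle_H$. Then $(I+\mu\mathcal A)u(\mu)=\hat f$, where $\hat f$ is the Riesz representative of $f$. By (A2), $\hat f=\sum_{j\ge1}\hat f_j\chi_j$ with all $\hat f_j\ne0$, where the $\chi_j$ are orthonormal eigenvectors belonging to distinct eigenvalues $\kappa_1>\kappa_2>\dots$. As in [15] we obtain, for $0\le x\le1$,

$$v(x):=u(\mu_a+Lx)=\sum_{j\ge1}c_jr_j(x)\chi_j,\qquad r_j(x)=\frac1{1+t_jx}.$$

Here $c_j=\hat f_j/(1+\mu_a\kappa_j)$ is non-zero and square summable, and $t_j=L\kappa_j/(1+\mu_a\kappa_j)$ decreases strictly to zero. On the closed span $V_0$ of the $\chi_j$ we put $\mathcal T\chi_j=t_j\chi_j$. Then

$$v(x)=v(0)-x\,\mathcal Tv(x). \tag{3}$$

The positive constants $C,c$, and those in $O(\cdot)$ and $\asymp$, depend only on problem (2). The symbol $o(\cdot)$ refers to the rank tending to infinity. It is uniform in $n$, in $x$, and in the index sets introduced below.

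## 3. The POD Galerkin method

### 3.1. Continuous and discrete POD

For $2\le n<\infty$ let $N=n-1$ and $h=1/N$. Let $\rho_n$ be the trapezoidal measure, which has mass $h$ at $h,2h,\dots,1-h$ and mass $h/2$ at $0$ and $1$. Let $\rho_\infty$ be Lebesgue measure on $[0,1]$. For $2\le n\le\infty$ define

$$\mathcal R^n\varphi=\int\langle\varphi,v(x)\rangle_V\,v(x)\,d\rho_n(x),\qquad\varphi\in V_0 .$$

We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots\ge0$, a corresponding orthonormal basis of $V_0$ by $\{\psi_i\}$, and the orthogonal projection onto $V^k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$ by $\mathcal P^k$. The dependence on $n$ is displayed only where needed. We set

$$E_k(x)=\|(I-\mathcal P^k)v(x)\|_V^2,\qquad\Lambda^n_k=\sum_{i>k}\lambda_i=\int E_k\,d\rho_n .$$

The space $V^k$ minimizes the last integral among all spaces of dimension $k$; see [12, Section 3].

Let $u^{\ell,n}(\mu)\in V^\ell$ be the Galerkin solution of (2), and put

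$$\mathcal E^n_\ell=\frac1L\int_{\mathcal I}\|u(\mu)-u^{\ell,n}(\mu)\|_V^2\,d\mu\ \ge\ \Lambda^\infty_\ell .$$

Compared with [12], all weights are divided by $L$, which does not affect any ratio.

### 3.2. Principal minors and decay of the eigenvalues

For $T\subset\mathbb N$ with $|T|=k$ let

$$R_T=\big(\langle\mathcal R^n\chi_i,\chi_j\rangle_V\big)_{i,j\in T}=\Big(c_ic_j\int r_ir_j\,d\rho_n\Big)_{i,j\in T},\qquad q_T(x)=\prod_{i\in T}(1+t_ix).$$

Write $\mathsf V$ for the Vandermonde determinant. The determinant formulas of Andréief and Cauchy give

$$\det R_T=\frac{\mathsf V((t_i)_{i\in T})^2}{k!}\prod_{i\in T}c_i^2\int\mathsf V(x_1,\dots,x_k)^2\prod_{m=1}^k\frac{d\rho_n(x_m)}{q_T(x_m)^2}. \tag{4}$$

This is positive for $k\le n$. The sum $e_k=\sum_{|T|=k}\det R_T$ is the $k$th elementary symmetric function of the $\lambda_i$, and $\pi_k(T)=\det R_T/e_k$ is a probability distribution.

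Let $e_k^{(i)}$ be the same symmetric function with $\lambda_i$ omitted. If $\mathcal Z$ has rank one, all principal minors of $\mathcal R^n+\epsilon\mathcal Z$ are affine in $\epsilon$. Computing their sum in the basis $\{\psi_i\}$ gives

$$\frac{d}{d\epsilon}\,e_k(\mathcal R^n+\epsilon\mathcal Z)=\sum_ie^{(i)}_{k-1}\langle\mathcal Z\psi_i,\psi_i\rangle_V. \tag{5}$$

**Lemma 3.1.** *Fix $j\in\mathbb N$ and $M\ge1$. As $k\to\infty$, uniformly in $k\le n\le\infty$:*

(a) $\pi_k(j\notin T)=o(e^{-Mk})$;

(b) $\|\mathcal T(I-\mathcal P^k)\|=o(1)$;

(c) $\Lambda^n_k=(1+o(1))\lambda_{k+1}$ *and* $\sum_{i\le k}M^{k+1-i}\lambda_{k+1}/\lambda_i=o(1)$;

(d) $e_k=(1+o(1))\lambda_1\cdots\lambda_k$.

**Proof.** (a) Let $g_j=\inf_{m\ne j}|t_m-t_j|>0$. If $j\notin T$, let $T^*$ be obtained by replacing $i=\max T$ by $j$. Since $|t_m-t_i|\le t_m$ for $m\in T$, formula (4) yields

$$\det R_T\le\frac{c_i^2}{c_j^2}(1+t_1)^{2k}\prod_{m=1}^{k-1}\frac{t_m^2}{g_j^2}\;\det R_{T^*}.$$

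The pair $(T^*,i)$ determines $T$. Sum over these pairs and use $\sum c_i^2<\infty$ and $t_m\to0$.

(b) Take $\mathcal Z=\langle\mathcal R^n\cdot,\chi_j\rangle_V\chi_j$ in (5). This perturbation multiplies row $j$ by $1+\epsilon$. Hence

$$\pi_k(j\in T)=\sum_ip_i\langle\chi_j,\psi_i\rangle_V^2,\qquad p_i=\lambda_ie_{k-1}^{(i)}/e_k .$$

The $p_i$ lie in $[0,1]$, are non-increasing and have sum $k$. Thus $p_i\le k/(k+1)$ for $i>k$, and

$$\|(I-\mathcal P^k)\chi_j\|_V^2\le(k+1)\,\pi_k(j\notin T)=o(1).$$

For every $m$ we have $\|(I-\mathcal P^k)\mathcal T\|\le t_1\sum_{j\le m}\|(I-\mathcal P^k)\chi_j\|_V+t_{m+1}$. Taking adjoints proves (b).

(c) We use the displacement identity (3); compare [3]. The vectors $v(0)-x\mathcal T\mathcal P^kv(x)$ lie in a fixed space of dimension at most $k+1$, and they differ from $v(x)$ by $x\mathcal T(I-\mathcal P^k)v(x)$. Therefore

$$\Lambda^n_{k+1}\le\|\mathcal T(I-\mathcal P^k)\|^2\Lambda^n_k .$$

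This gives the first assertion and $\lambda_{k+1}=o(\lambda_k)$. For every $\eta\in(0,1)$ there is consequently a $k_0$ with $\lambda_{k+1}/\lambda_i\le\eta^{k+1-\max\{i,k_0\}}$ for $i\le k$ and $k\ge k_0$. The second assertion follows.

(d) Every $k$-element set arises from $\{1,\dots,k\}$ by exchanging $m\ge0$ elements. Hence

$$1\le\frac{e_k}{\lambda_1\cdots\lambda_k}\le\sum_{m\ge0}\Big(\Lambda^n_k\sum_{i\le k}\lambda_i^{-1}\Big)^m=1+o(1).\qquad\blacksquare$$

Next let $\vartheta=u^{\ell,n}(\mu)-\mathcal P^\ell u(\mu)$. Galerkin orthogonality gives

$$a(\vartheta,\vartheta;\mu)=\mu\langle\mathcal A(I-\mathcal P^\ell)u(\mu),\vartheta\rangle_V .$$

Since $\kappa_j\le Ct_j$, coercivity and Lemma 3.1(b) show that $\|\vartheta\|_V^2=o(E_\ell(x))$ for $\mu=\mu_a+Lx$. Thus

$$E_\ell(x)\le\|u(\mu)-u^{\ell,n}(\mu)\|_V^2\le(1+o(1))E_\ell(x). \tag{6}$$

### 3.3. Representation of the projection error

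Let $\mathbb P_k$ denote the polynomials of degree at most $k$. For $|T|=k<n$ put

$$X_T=\operatorname{span}\{r_i:i\in T\}=\mathbb P_{k-1}/q_T .$$

For $j\notin T$, subtract from $r_j$ its $L^2(\rho_n)$-projection onto $X_T$. Let $d^n_{T,j}$ be the squared norm of the resulting rational function, and let $\phi_{T,j}$ be that function normalized in $L^2(\rho_n)$. Then

$$\det R_{T\cup\{j\}}=c_j^2\,d^n_{T,j}\det R_T. \tag{7}$$

We use the following result of Borcea, Brändén and Liggett [5, Proposition 3.5 and Theorem 4.19]. For a finite positive semi-definite matrix $R$, the distribution proportional to $\det R_T$ on all subsets is strongly Rayleigh. Consequently its conditional law given $|T|=k$ is stochastically dominated, with respect to inclusion, by its conditional law given $|T|=k+1$, provided both are defined. Equivalently, the two random sets can be coupled so that the first is contained in the second.

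Apply this to the finite sections of $\mathcal R^n$ in the basis $\{\chi_j\}$. The conditional laws converge in total variation to $\pi_k$ and $\pi_{k+1}$, so the couplings are tight and have a limit along a subsequence. Composing these couplings gives, for $\ell<n$, a random chain

$$T_1\subset T_2\subset\dots\subset T_{\ell+1},\qquad T_k\text{ with law }\pi_k .$$

We write $T_{k+1}=T_k\cup\{j_k\}$, $\phi_k=\phi_{T_k,j_k}$ and $D_k(x)=\mathbb E\,\phi_k(x)^2$.

**Lemma 3.2.** *For $k<n$ and $x\in[0,1]$ we have $D_k(x)=\sum_i\gamma_i\langle v(x),\psi_i\rangle_V^2$, where all $\gamma_i\ge0$ and, uniformly in $i$,*

$$\gamma_i=\frac{1+o(1)}{\lambda_{k+1}}\quad(i>k),\qquad\gamma_i\le(1+o(1))\frac{\lambda_{k+1}}{\lambda_i^2}\quad(i\le k).$$

*In particular,*

$$E_k(x)\le(1+o(1))\lambda_{k+1}D_k(x). \tag{8}$$

**Proof.** Take $\mathcal Z=\langle\cdot,v(x)\rangle_Vv(x)$ in (5). The derivative of the minor indexed by $T$ is $K_T(x)\det R_T$, where $K_T$ is the sum of the squares of an $L^2(\rho_n)$-orthonormal basis of $X_T$. Therefore

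$$\mathbb E K_{T_k}(x)=\sum_i\frac{e^{(i)}_{k-1}}{e_k}\langle v(x),\psi_i\rangle_V^2 .$$

Since $K_{T_{k+1}}-K_{T_k}=\phi_k^2$, the representation holds with

$$\gamma_i=\frac{e_k^{(i)}}{e_{k+1}}-\frac{e^{(i)}_{k-1}}{e_k}=\frac{(e_k^{(i)})^2-e^{(i)}_{k-1}e^{(i)}_{k+1}}{e_ke_{k+1}} .$$

Newton's inequalities give $\gamma_i\ge0$. For $i>k$ we have $\lambda_1\cdots\lambda_k\le e_k^{(i)}\le e_k$ and $e^{(i)}_{k-1}e^{(i)}_{k+1}\le e_{k-1}e_{k+1}=o(e_k^2)$. For $i\le k$ we have $\lambda_ie_k^{(i)}\le e_{k+1}$. Both estimates now follow from Lemma 3.1(d). ∎

## 4. Orthogonal rational functions on the snapshot grid

In this section $1\le k<n<\infty$ and $t_1h\le1/2$. We fix $T$ with $|T|=k$ and $j\notin T$, and abbreviate

$$\phi=\phi_{T,j},\quad t=t_j,\quad q=q_{T\cup\{j\}},\quad w(x)=\frac{1+tx}{q(x)^2},\quad\beta=t_1+\dots+t_{k+1}.$$

Then $\beta=o(k)$ and $\beta h\le2t_1$. On $[0,1]$,

$$0\le(\log q)'\le\beta,\qquad|(\log q)''|\le t_1\beta,\qquad0\le-(\log w)'\le2\beta. \tag{9}$$

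Let $P$ be the monic orthogonal polynomial of degree $k$ for $w\rho_n$, and put $\|P\|^2=\int P^2w\,d\rho_n$. Orthogonality to $X_T$ shows that $q\phi$ is a multiple of $P$. Hence

$$\phi^2=\frac{\alpha P^2}{q^2\|P\|^2}\quad\text{for a number }\alpha\in[1,1+t_1]. \tag{10}$$

The zeros $\xi_1<\dots<\xi_k$ of $P$ lie in $(0,1)$. There is a node strictly between $\xi_i$ and $\xi_{i+1}$. Otherwise $P^2/((x-\xi_i)(x-\xi_{i+1}))$ would have a positive integral against $w\rho_n$, contrary to orthogonality. Consequently,

$$\xi_i>(i-1)h,\qquad1-\xi_{k+1-i}>(i-1)h. \tag{11}$$

### 4.1. Behaviour near the endpoints

We introduce

$$F=\frac{P(-h)}{P(0)},\quad F^*=\frac{P(1+h)}{P(1)},\quad G=\frac{P(-2h)}{P(-h)},\quad\Gamma_k=\prod_{i=1}^k\frac{n+i}{n-i}\ge e^{k^2/n}.$$

**Lemma 4.1.** (a) *Both $P(0)P(-h)$ and $P(1)P(1+h)w(1)$ are at most $Ck\|P\|^2$. For large $k$ they are at least $ck\|P\|^2$.*

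(b) *We have $F\ge c\,\Gamma_k$, $\ \max\{F,F^*\}\le C\,\Gamma_ke^{Ck\beta/n}$ and $G\le C(1+k^2/n)$.*

**Proof.** For a measure $\varrho$ let $\mathsf H_k=\frac1{k!}\int\mathsf V^2d\varrho^{\otimes k}$. Heine's formulas [11, Section 2.1] read

$$\|P\|^2=\frac{\mathsf H_{k+1}}{\mathsf H_k},\qquad P(y)=\frac1{k!\,\mathsf H_k}\int\prod_{m=1}^k(y-x_m)\,\mathsf V^2\,d\varrho^{\otimes k}.$$

For real $y\notin(0,1)$ each integrand has one sign, and it vanishes if a node is repeated. Doubling the two end weights therefore changes $\|P\|^2$ and $P(y)$ by factors in $[1/4,4]$. So in this proof we may give all nodes the mass $h$.

(a) Write $P_s=P(sh)$, $w_s=w(sh)$ and $S=\sum_{s=0}^NP_s^2w_s=N\|P\|^2$. Comparing leading coefficients and using orthogonality, we find

$$\sum_{s=0}^N(N+1-s)(P_{s-1}-P_s)P_sw_s=kS,\qquad\sum_{s=0}^N(N-s)(P_{s+1}-P_s)P_sw_s=-kS .$$

Subtraction and an index shift give

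$$(N+1)P_0P_{-1}w_0=(2k+1)S+\sum_{s=0}^{N-1}(N-s)P_sP_{s+1}(w_s-w_{s+1}).$$

By (9), $|w_s-w_{s+1}|\le2\sinh(\beta h)\sqrt{w_sw_{s+1}}$. The last sum is thus $O(\beta S)$. Since $w_0=1$ and $\beta=o(k)$, this proves the claim at $0$. The reflection $x\mapsto1-x$ gives the claim at $1$.

(b) For $b\ge0$ the Hahn polynomial

$$Q_b(s)={}_3F_2(-k,k+b+1,-s;\,1,-N;\,1)$$

is orthogonal for the weight $\binom{N-s+b}{N-s}$ on $\{0,\dots,N\}$, and $Q_b(0)=1$; see [13, Section 9.5]. The Chu–Vandermonde sum, and the Hahn difference equation at $s=-1$, give

$$Q_b(-1)=\prod_{i=1}^k\frac{n+i+b}{n-i}\le\Gamma_ke^{kb/n},\qquad\frac{Q_b(-2)}{Q_b(-1)}=1+\frac{k(k+b+1)}{N+b+2}.$$

Choose $b=N(e^{2\beta h}-1)\le C\beta$. By (9), $w_s$ is non-increasing and $w_s/\binom{N-s+b}{N-s}$ is non-decreasing.

Markov's theorem [11, Section 7.1] states that multiplying a measure by a positive non-decreasing function moves no zero of its orthogonal polynomials to the left. Hence $\xi_i/h$ is at least the $i$th zero of $Q_b$ and at most the $i$th zero of $Q_0$. Now

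$$F=\prod_i\Big(1+\frac h{\xi_i}\Big),\qquad G=\prod_i\Big(1+\frac h{\xi_i+h}\Big),\qquad F^*=\prod_i\Big(1+\frac h{1-\xi_i}\Big).$$

It follows that $\Gamma_k\le F\le Q_b(-1)$ and $G\le Q_b(-2)/Q_b(-1)$. The zeros of $Q_0$ are symmetric about $N/2$, so that also $F^*\le\Gamma_k$. ∎

**Lemma 4.2.** *We have $\displaystyle\int_0^1\phi^2dx\le1+C\,\frac kn\,\Gamma_ke^{Ck\beta/n}$.*

**Proof.** The function $\phi^2$ is holomorphic and bounded for $\operatorname{Re}x\ge0$, and real on $[0,1]$. The Abel–Plana formula [16, Chapter 8] gives

$$1-\int_0^1\phi^2dx=2h\int_0^\infty\frac{\operatorname{Im}[\phi(1+\mathrm ihy)^2]-\operatorname{Im}[\phi(\mathrm ihy)^2]}{e^{2\pi y}-1}\,dy .$$

Let $A=P(-h)^2/\|P\|^2$. Lemma 4.1(a) shows that $A\le CkF$.

On the disc $|\zeta|\le h$ we have $|P(\zeta)|\le|P(-h)|$ and $|q(\zeta)|\ge e^{-2\beta h}$. Thus $|\phi^2|\le CA$ there, and the Schwarz lemma gives $|\operatorname{Im}[\phi(\mathrm ihy)^2]|\le CAy$ for $0\le y\le1$. For $y\ge1$ we use $|q(\mathrm ihy)|\ge1$ and, by (11),

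$$\frac{|P(\mathrm ihy)|^2}{P(-h)^2}=\prod_{i=1}^k\frac{\xi_i^2+h^2y^2}{(\xi_i+h)^2}\le\prod_{i\ge1}\Big(1+\frac{y^2}{i^2}\Big)\le e^{\pi y}.$$

The left endpoint therefore contributes at most $ChkF$ in modulus.

At the right endpoint, $|q(1+\zeta)|\ge e^{-2\beta h}q(1)$ for $|\zeta|\le h$, $|q(1+\mathrm ihy)|\ge q(1)$, and $q(1)^{-2}\le w(1)$. The same argument bounds its contribution by $ChkF^*$. Lemma 4.1(b) completes the proof. ∎

**Lemma 4.3.** *Let $\ell<n$, and let $\ell$ and $\omega=\ell^2/n$ be sufficiently large. For every chain $T_1\subset\dots\subset T_{\ell+1}$ with $|T_k|=k$ and every $x\in J=[h/2,3h/4]$,*

$$\phi_\ell(x)^2\ge c\,\ell\,\Gamma_\ell\,\omega^{-28},\qquad\phi_k(x)^2\le C\,64^{\ell-k}\phi_\ell(x)^2\quad(1\le k\le\ell).$$

**Proof.** Attach the index $k$ to the quantities belonging to $\phi_k$. On $[h,\infty)$ the function $g(\xi)=(\xi-x)/(\xi+h)$ is increasing and at least $1/8$. Put $\Pi_k=\prod_{i=2}^kg(\xi_{k,i})$. By (10),

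$$\phi_k(x)^2\asymp\frac{P_k(0)P_k(-h)}{\|P_k\|^2}\,F_k\,\Pi_k^2\Big(\frac{x-\xi_{k,1}}{h+\xi_{k,1}}\Big)^2. \tag{12}$$

The last factor is at most one, so $\phi_k(x)^2\le CkF_k\Pi_k^2$.

For $\xi\ge h$ we have

$$1+\frac h\xi\le\Big(1+\frac h{\xi+h}\Big)^2,\qquad\frac1{g(\xi)}\le1+\frac{14h}{\xi+h}\le\Big(1+\frac h{\xi+h}\Big)^{14}.$$

By (11) and Lemma 4.1(b), the first inequality gives $1+h/\xi_{\ell,1}\ge F_\ell/G_\ell^2\ge ce^\omega\omega^{-2}$. Thus $\xi_{\ell,1}\le h/4$ for large $\omega$, and (12) yields $\phi_\ell(x)^2\ge c\ell F_\ell\Pi_\ell^2$. The second inequality gives $\Pi_\ell\ge G_\ell^{-14}$. This proves the first assertion.

For the second assertion let $k\ge2$. A non-trivial combination of $\phi_{k-1}$ and $\phi_k$ belongs to $\mathbb P_k/q_{T_{k+1}}$, so it has at most $k<n$ zeros, counted with multiplicity. It is orthogonal to $\mathbb P_{k-2}/q_{T_{k-1}}$, so it changes sign at least $k-1$ times in $(0,1)$. It therefore has no multiple zero there. Hence the Wronskian of $\phi_{k-1}$ and $\phi_k$ does not vanish in $(0,1)$, and

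$$\xi_{k,i}<\xi_{k-1,i}<\xi_{k,i+1}\qquad(1\le i<k).$$

This gives $F_{k-1}\le F_k$ and $\Pi_{k-1}\le\Pi_k/g(\xi_{k,2})\le8\Pi_k$. Iterating, we obtain $kF_k\Pi_k^2\le64^{\ell-k}\ell F_\ell\Pi_\ell^2$, as required. ∎

### 4.2. Discrete and continuous distances

Define

$$\delta_{T,j}=\frac{d^n_{T,j}}{d^\infty_{T,j}},\qquad\sigma_k=-\sum_{i=1}^k\log\Big(1-\frac{i^2}{n^2}\Big).$$

We have $k^3/(3n^2)\le\sigma_k\le Ck^3/n^2$. For $n<2k$ the upper bound follows from $\sigma_k\le\log((k+1)^k/k!)\le k+1$.

**Lemma 4.4.** (a) *For all $n>k$, $\ \log\delta_{T,j}=-\sigma_k+O(1+kt+\beta)$.*

(b) *There is a constant $K_0$ such that, for $n\ge K_0k$,*

$$\log\delta_{T,j}=-\sigma_k\Big(1+O\Big(t+\frac\beta k+\frac kn\Big)\Big)+O\Big(\frac kn\Big).$$

**Proof.** Let $z=-1/t$. The set $r_j+X_T$ consists of the functions $p/q$ with $p\in\mathbb P_k$ and $p(z)=q_T(z)\neq0$. Hence $\delta_{T,j}=m(\rho_n)/m(\rho_\infty)$, where

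$$m(\varrho)=\min\Big\{\int p^2q^{-2}d\varrho:\ p\in\mathbb P_k,\ p(z)=1\Big\}.$$

The minimizer $p$ satisfies

$$\int p\,\tilde p\,q^{-2}d\varrho=m(\varrho)\,\tilde p(z)\quad\text{for all }\tilde p\in\mathbb P_k. \tag{13}$$

It is therefore orthogonal to $\mathbb P_{k-1}$ for $w\varrho$, and it has $k$ zeros in $(0,1)$. Let $\hat\rho_\nu$ be the uniform probability measure on $\{0,1/\nu,\dots,1\}$.

(a) Let $m_0(\varrho)$ be the least squared $L^2(\varrho)$-norm of a monic polynomial of degree $k$. A monic polynomial of degree $k$ with all zeros in $[0,1]$ has modulus between $t^{-k}$ and $t^{-k}e^{kt}$ at $z$. Moreover, $1\le q\le e^\beta$ on $[0,1]$. Thus

$$e^{-2kt-2\beta}\le\frac{m(\varrho)}{t^{2k}m_0(\varrho)}\le1 .$$

The norms of the discrete Chebyshev and Legendre polynomials [13, Sections 9.5 and 9.8] give $m_0(\hat\rho_N)/m_0(\rho_\infty)=(n/N)^{2k}e^{-\sigma_k}$. Since $\frac12\hat\rho_N\le\rho_n\le2\hat\rho_N$, part (a) follows.

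(b) For $\nu\ge N$ write $m_\nu=m(\hat\rho_\nu)$, and let $p_\nu$ be the minimizer. We compare consecutive grids by one step of Pólya's urn. The relation between such kernels and Hahn polynomials is classical; compare [8].

*Step 1: the coupling.* Let $X$ have law $\hat\rho_\nu$. Given $X=s/\nu$, let $Y=(s+1)/(\nu+1)$ with probability $(s+1)/(\nu+2)$, and $Y=s/(\nu+1)$ otherwise. Then $Y$ has law $\hat\rho_{\nu+1}$, and

$$\mathbb E[p(X)\mid Y]=(\mathcal U_{1/\nu}p)(Y),\qquad\mathbb E[p(Y)\mid X]=(\mathcal W_{\nu+1}p)(X),$$

where

$$(\mathcal U_\epsilon p)(x)=p(x+\epsilon x)+x\big[p(x+\epsilon x-\epsilon)-p(x+\epsilon x)\big],$$

$$(\mathcal W_\nu p)(x)=(\mathcal U_{-1/\nu}p)(x)+\frac{1-2x}{\nu+1}\Big[p\Big(x+\frac{1-x}\nu\Big)-p\Big(x-\frac x\nu\Big)\Big].$$

Both operators preserve $\mathbb P_k$. Moreover,

$$|X-Y|\le\nu^{-1},\qquad\mathbb E[X-Y\mid Y]=0,\qquad|\mathbb E[Y-X\mid X]|\le\nu^{-2}. \tag{14}$$

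*Step 2: evaluation at $z$.* Put $\Phi(\epsilon)=(\mathcal U_\epsilon p_\nu)(z)$. On the disc $|\zeta-z|\le(|z|+1)/k$, the factorization of $p_\nu$ gives $|p_\nu|\le C$ and $|p_\nu'|\le Ck/|z|$. Hence $|\Phi(\epsilon)|\le C$ for complex $|\epsilon|\le1/k$. We have $\Phi(0)=1$ and $\Phi'(0)=0$. Cauchy's estimates give, for $|\epsilon|\le1/(2k)$,

$$\Phi(\epsilon)=1+\Phi_2\epsilon^2+\Phi_3\epsilon^3+O(k^4|\epsilon|^4),\qquad\Phi_2=O(k^2).$$

Direct differentiation gives

$$\Phi_3=-\tfrac16z(z-1)(2z-1)\,p_\nu'''(z)=-\tfrac13k(k-1)(k-2)(1+O(t)).$$

For the last equality, note that $p_\nu'''(z)$ is the sum of $[(z-\xi)(z-\xi')(z-\xi'')]^{-1}$ over ordered triples of distinct zeros.

Let $U_\nu=\Phi(1/\nu)$ and $W_\nu=(\mathcal W_\nu p_\nu)(z)=\Phi(-1/\nu)+O(k/\nu^2)$. Both equal $1+O(k^2/\nu^2)$, so they are at least $1/2$ if $K_0$ is large. The terms containing $\Phi_2$ cancel in their difference, and

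$$\log\frac{W_\nu}{U_\nu}=\frac{2k^3}{3\nu^3}\Big(1+O\Big(t+\frac k\nu\Big)\Big)+O\Big(\frac k{\nu^2}\Big). \tag{15}$$

*Step 3: comparison of $m_\nu$ and $m_{\nu+1}$.* Set

$$Z=\frac{p_\nu(X)}{q(X)\sqrt{m_\nu}},\qquad Z'=\frac{p_{\nu+1}(Y)}{q(Y)\sqrt{m_{\nu+1}}},\qquad\theta=\log\frac{q(X)}{q(Y)} .$$

Then $\mathbb EZ^2=\mathbb EZ'^2=1$. By (9) and (14), $|\theta|\le\beta/\nu$, and both $\mathbb E[\theta\mid X]$ and $\mathbb E[\theta\mid Y]$ are $O(\beta/\nu^2)$. Conditioning and (13) give

$$A_+:=\mathbb E[ZZ'e^\theta]=U_\nu\sqrt{\frac{m_{\nu+1}}{m_\nu}},\qquad A_-:=\mathbb E[ZZ'e^{-\theta}]=W_{\nu+1}\sqrt{\frac{m_\nu}{m_{\nu+1}}}.$$

Therefore $\mathbb E[ZZ'\cosh\theta]\ge\sqrt{A_+A_-}\ge1-Ck^2/\nu^2$. Since $\beta\le Ck$, it follows that $\mathbb E(Z-Z')^2=O(k^2/\nu^2)$. Consequently,

$$A_+-A_-=\mathbb E\big[\big(Z^2+Z'^2-(Z-Z')^2\big)\theta\big]+O\Big(\frac{\beta^3}{\nu^3}\Big)=O\Big(\frac\beta{\nu^2}+\frac{\beta k^2}{\nu^3}\Big).$$

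Using $|\log(A_+/A_-)|\le|A_+-A_-|/\sqrt{A_+A_-}$, we conclude that

$$\log\frac{m_{\nu+1}}{m_\nu}=\log\frac{W_{\nu+1}}{U_\nu}+O\Big(\frac\beta{\nu^2}+\frac{\beta k^2}{\nu^3}\Big).$$

*Step 4: summation.* Convergence of Riemann sums gives $m_\nu\to m(\rho_\infty)$. We sum over $\nu\ge N$ and apply (15). The remaining boundary term is $-\log W_N=O(k^2/N^2)$. Hence

$$\log\frac{m(\rho_\infty)}{m_N}=\frac{k^3}{3N^2}\Big(1+O\Big(t+\frac\beta k+\frac kn\Big)\Big)+O\Big(\frac kn\Big).$$

Within these errors $k^3/(3N^2)$ may be replaced by $\sigma_k$.

Finally, $\frac nN\hat\rho_N$ arises from $\rho_n$ by adding mass $h/2$ at each endpoint. Testing with the minimizer for $\rho_n$ gives

$$m(\rho_n)\le\frac nN\,m_N\le m(\rho_n)\Big(1+\frac h2\big(\phi(0)^2+\phi(1)^2\big)\Big).$$

By (10), Lemma 4.1(a) and $F,F^*\ge1$, the last factor is $1+O(k/n)$. This proves (b). ∎

## 5. Two-sided POD error estimates

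From now on $\ell<n<\infty$, $\ell$ is large, and $\omega=\ell^2/n$.

### 5.1. The neglected eigenvalues

Take the chain of Section 3.3 for $\rho_\infty$ and consider the pair $(T,j)=(T_\ell,j_\ell)$. Multiply its law by $\pi^n_\ell(T)/\pi^\infty_\ell(T)$. This gives a new probability law, with expectation $\tilde{\mathbb E}$, under which $T$ has distribution $\pi^n_\ell$. Under the original law $T\cup\{j\}$ has distribution $\pi^\infty_{\ell+1}$. Hence (7) and Lemma 3.1(c), (d) yield

$$\tilde{\mathbb E}\,\delta_{T,j}=\frac{e^\infty_\ell}{e^n_\ell}\,\mathbb E\,\frac{\det R^n_{T\cup\{j\}}}{\det R^\infty_{T\cup\{j\}}}=\frac{e^\infty_\ell\,e^n_{\ell+1}}{e^n_\ell\,e^\infty_{\ell+1}}=(1+o(1))\frac{\Lambda^n_\ell}{\Lambda^\infty_\ell}. \tag{16}$$

Let $\varepsilon>0$. Choose first $K\ge K_0$ and then $m$ sufficiently large. For all $j>m$ and all large $\ell$ we then have

$$|\log\delta_{T,j}+\sigma_\ell|\le\varepsilon(1+\sigma_\ell).$$

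For $n\ge K\ell$ this follows from Lemma 4.4(b). For $n<K\ell$ it follows from Lemma 4.4(a), because $\sigma_\ell\ge\ell/(3K^2)$.

If $j\le m$, one of the indices $1,\dots,m$ is missing from $T$. By Lemma 3.1(a), this event has probability $o(e^{-M\ell})$ under the new law, for every $M$. On the other hand, $\sigma_\ell=O(\ell)$, and Lemma 4.4(a) gives $\log\delta_{T,j}=O(\ell)$ for all pairs. The relative contribution of this event to (16) therefore tends to zero. As $\varepsilon$ was arbitrary, we arrive at the first main result.

**Theorem 5.1.** *Assume* (A1) *and* (A2)*, and use the uniform grid with trapezoidal weights. As $\ell\to\infty$, uniformly in $n>\ell$,*

$$\log\frac{\Lambda^n_\ell}{\Lambda^\infty_\ell}=-\sigma_\ell+o(1+\sigma_\ell),\qquad\sigma_\ell=-\sum_{i=1}^\ell\log\Big(1-\frac{i^2}{n^2}\Big).$$

*In particular, if $\ell^3/n^2\to s\in[0,\infty]$, then $\Lambda^n_\ell/\Lambda^\infty_\ell\to e^{-s/3}$.*

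**Remark 5.2.** It follows that $\Lambda^n_\ell\le(1+o(1))\Lambda^\infty_\ell$ uniformly in $n$. The inequality $\Lambda^n_\ell\le2\Lambda^\infty_\ell$, obtained in [12, (31)] for fixed $\ell$ and sufficiently fine grids, thus holds on every uniform grid once $\ell$ is large. ◊

### 5.2. The Galerkin error

The quantity $B$ in (1) satisfies $B=\Gamma_\ell e^{-\sigma_\ell}$ and $\omega/2\le\log B\le2\omega$. Since $\sigma_\ell\le C\omega$, Theorem 5.1 gives

$$\Gamma_\ell\,\frac{\Lambda^n_\ell}{\Lambda^\infty_\ell}=B\,e^{o(1+\omega)}. \tag{17}$$

We now use the chain and the eigenvalues belonging to $\rho_n$.

*Upper bound.* By (6), (8) and Lemma 4.2,

$$\mathcal E^n_\ell\le(1+o(1))\,\Lambda^n_\ell\int_0^1D_\ell\,dx\le(1+o(1))\,\Lambda^n_\ell\Big(1+C\,\frac\omega\ell\,\Gamma_\ell\,e^{o(\omega)}\Big).$$

Remark 5.2 and (17) turn this into

$$\frac{\mathcal E^n_\ell}{\Lambda^\infty_\ell}\le1+o(1)+C\,\frac\omega\ell\,B\,e^{o(\omega)} .$$

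If $\omega\le\sqrt{\log\ell}$, the last term is $o(1)$. Otherwise it equals $\ell^{-1}B^{1+o(1)}$.

*Lower bound.* If $\omega\le\sqrt{\log\ell}$, then $B\le\ell$, and the inequality $\mathcal E^n_\ell\ge\Lambda^\infty_\ell$ suffices. So let $\omega>\sqrt{\log\ell}$ and $x\in J$.

By (8) there is a fixed $k_0\ge1$ such that

$$\langle v(x),\psi_i\rangle_V^2\le E_{i-1}(x)\le2\lambda_iD_{i-1}(x)\quad\text{for }k_0<i\le\ell .$$

Since $\mathcal R^n\to\mathcal R^\infty$ in norm and $n>\ell$, we also have $\lambda_{k_0}\ge c$ for large $\ell$. Lemma 3.2 therefore gives

$$D_\ell(x)\le\frac{2E_\ell(x)}{\lambda_{\ell+1}}+C\lambda_{\ell+1}+4\sum_{k_0<i\le\ell}\frac{\lambda_{\ell+1}}{\lambda_i}D_{i-1}(x). \tag{18}$$

Taking expectations in Lemma 4.3, we obtain

$$D_{i-1}(x)\le C\,64^{\ell+1-i}D_\ell(x),\qquad D_\ell(x)\ge c\,\ell\,\Gamma_\ell\,\omega^{-28}\ge c .$$

By Lemma 3.1(c) with $M=64$, the last two terms in (18) are $o(D_\ell(x))$. Hence $E_\ell(x)\ge c\,\Lambda^n_\ell\,\ell\,\Gamma_\ell\,\omega^{-28}$. Using $h\ell\ge\omega/\ell$ and (17), we find

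$$h\,E_\ell(x)\ge\ell^{-1}B^{1-o(1)}\Lambda^\infty_\ell\qquad\text{for all }x\in J. \tag{19}$$

We integrate over $J$, which has length $h/4$, and apply (6). The factor $1/4$ is absorbed because $B\to\infty$. This establishes the second main result.

**Theorem 5.3.** *Assume* (A1) *and* (A2)*, and use the uniform grid with trapezoidal weights. For every $\varepsilon>0$ there is an $\ell_0$, depending on $\varepsilon$ and on problem* (2)*, such that for all $n>\ell\ge\ell_0$,*

$$\max\Big\{1,\frac{B^{1-\varepsilon}}\ell\Big\}\le\frac{\mathcal E^n_\ell}{\Lambda^\infty_\ell}\le1+\varepsilon+\frac{B^{1+\varepsilon}}\ell,\qquad B=\prod_{i=1}^\ell\Big(1+\frac in\Big)^2 .$$

**Corollary 5.4.** *Under the same assumptions, let $0<\tau<1$ and $n=n(\ell)>\ell$.*

(a) *If $n\ge(1+\tau)\ell^2/\log\ell$, then $\mathcal E^n_\ell/\Lambda^\infty_\ell\to1$.*

(b) *If $n\le(1-\tau)\ell^2/\log\ell$, then $\mathcal E^n_\ell\ge\ell^\tau\Lambda^\infty_\ell$ for all large $\ell$.*

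**Proof.** The product $B$ decreases with $n$. At $n=(1\pm\tau)\ell^2/\log\ell$ it equals $\ell^{(1+o(1))/(1\pm\tau)}$. Since $1/(1+\tau)<1$ and $1/(1-\tau)>1+\tau$, both claims follow from Theorem 5.3 with arbitrarily small $\varepsilon$. ∎

**Remark 5.5.** In [12, Theorems 4.4 and 4.5] the error is measured by the trapezoidal rule on a second grid. Take the bisected snapshot grid, which satisfies the compatibility condition [12, (28)]. It contains $x=h/2\in J$ with weight $h/2$. By (19), in case (b) this single node contributes at least $\ell^\tau\Lambda^\infty_\ell$ for large $\ell$. In view of Remark 5.2, the term $\Delta\mu^2$ cannot be deleted from either theorem with a constant independent of $\ell$ and $n$, for any problem satisfying (A1) and (A2). ◊

## 6. Examples

By (4), condition (A2) holds whenever $\hat f$ is not a finite sum of eigenvectors of $\mathcal A$.

**Example 6.1.** Let $\Omega\subset\mathbb R^d$ be any bounded domain and $\mu_a\ge0$. Consider $-\Delta u+\mu u=1$ with $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$, endowed with the gradient inner product. If $\hat f$ were a finite sum of Dirichlet eigenfunctions, so would be $1=-\Delta\hat f$. This is impossible because $1\notin H^1_0(\Omega)$. Hence (A1) and (A2) hold. ◊

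**Example 6.2.** If $\hat f$ is a finite sum of eigenvectors, then $f$ is continuous in the norm of $H$. Non-zero Robin data therefore imply (A2). This covers the test problem [12, (40)] without its convection term, for non-negative reaction coefficients and with the Robin energy inner product on $V$. ◊

In both examples Theorems 5.1 and 5.3 give the following behaviour as $\ell\to\infty$.

| Number of snapshots | $\Lambda^n_\ell/\Lambda^\infty_\ell$ | $\mathcal E^n_\ell/\Lambda^\infty_\ell$ |
|---|---|---|
| $n=\ell+1$ | $(4/e^2)^{\ell+o(\ell)}$ | $(16/e^2)^{\ell+o(\ell)}$ |
| $n\sim\ell^{3/2}$ | $\to e^{-1/3}$ | $\exp((1+o(1))\ell^{1/2})$ |
| $n\sim\ell^{7/4}$ | $\to1$ | $\exp((1+o(1))\ell^{1/4})$ |
| $n\sim\ell^2/(2\log\ell)$ | $\to1$ | $\ell^{1+o(1)}$ |
| $n\sim2\ell^2/\log\ell$ | $\to1$ | $\to1$ |

**Remark 6.3.** These results measure the loss relative to the best space of the same dimension. The absolute error still decays faster than any exponential in $\ell$, by Lemma 3.1(c) and $B\le4^\ell$. The statements are asymptotic and concern exact snapshots; a fixed finite element discretization does not satisfy (A2). Other quadrature weights, non-symmetric forms and semi-linear equations are not covered. ◊
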